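# The Memory Cost of Sliced Optimal Transport on Sample Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced Wasserstein (SW) distance can be estimated from $n$ samples at dimension-free rates, but existing streaming guarantees reach those rates only with memory polynomial in $n$. We determine how much memory statistical accuracy requires in one pass over two interleaved i.i.d. streams. For orders $1\le p\le2$, we give an estimator that uses $d\,\mathrm{polylog}(n)$ words and nearly linear time. It agrees with the exact empirical SW distance up to a vanishing fraction of the sampling error, for every pair of distributions with finite $p$-th moments. For $p>2$, polylogarithmic memory no longer suffices. We reach the sampling error, up to a factor $O(\sqrt{\log n})$, with $\widetilde O(d\,n^{1-2/p})$ words, and we prove that $\widetilde\Omega(n^{1-2/p-2/d})$ bits are necessary. The optimal dimension-free memory exponent is therefore $\max\{0,1-2/p\}$. The estimator follows random pairs of a direction and a quantile level, and repeatedly subsamples them according to their remaining uncertainty.

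## 1 Introduction

The sliced Wasserstein distance (Bonneel et al., 2015) averages one-dimensional transport costs over random projections. Its sampling error escapes the curse of dimensionality. That error is of order $n^{-1/2}$ for regular distributions, and larger when there are gaps or heavy tails (Bobkov and Ledoux, 2019; Nadjahi et al., 2020; Manole et al., 2022). These results concern the plug-in estimator, which keeps every sample and integrates over every direction.

Nguyen (2025) introduced the problem of estimating SW from sample streams with limited memory. His estimator, Stream-SW, keeps a quantile sketch of size $k$ in each of $L$ directions. On compact supports it estimates $SW_p^p$ with error $O(k^{-1}+L^{-1/2}+n^{-1/2})$. This bound reaches the rate $n^{-1/2}$ only when $k\gtrsim\sqrt n$ and $L\gtrsim n$. The sketches then occupy $n^{3/2}$ words, and the running time is quadratic.

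Other work reduces parts of this cost. Basu and Chanda (2025) build mergeable summaries on the line, and Akbari et al. (2026) quantize a fixed set of slices offline. Vauthier et al. (2026) estimate SW through distribution functions. Douzal et al. (2026) attain the minimax rate on Sobolev classes in time $\widetilde O(n^{1+c})$, where $c>0$ depends on smoothness and dimension. Pensia et al. (2027) prove memory lower bounds, in terms of the dimension, for the spiked transport model. These works leave open the question: "How much memory does a stream need in order to lose no statistical accuracy?"

We answer it with three results.

1. For $1\le p\le2$, polylogarithmic memory reproduces the plug-in estimator up to a vanishing fraction of the sampling error (Theorem 1). No assumption beyond finite $p$-th moments is made, and the case $\mu=\nu$ is included. When the sampling error is $O(n^{-1/2})$, the estimator inherits the plug-in estimator's $\sqrt n$ limit laws.

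2. For every $p$ and compact supports, the same algorithm estimates the cost $SW_p^p$ at rate $n^{-1/2}$ (Theorem 2). This replaces the memory $n^{3/2}$ above by a polylogarithm. It also gives nearly linear time without smoothness.

3. For $p>2$, estimating the distance itself at statistical accuracy has memory exponent exactly $1-2/p$, in the worst case over dimensions (Theorems 3 and 4, Corollary 2). The same exponent governs frequency moments (Alon et al., 1999; Bar-Yossef et al., 2004; Indyk and Woodruff, 2005).

The algorithm draws on shrinking windows for quantiles in random order (Munro and Paterson, 1980; Guha and McGregor, 2009), the telescoping sums of multilevel Monte Carlo (Giles, 2015), and priority sampling (Duffield et al., 2007). Its hierarchy resembles that of the KLL sketch (Karnin et al., 2016), except that it compacts quantile queries instead of samples.

**Organization.** Section 2 fixes the model and recalls two tools. Section 3 develops the estimator and the lower bound. Section 4 discusses limitations, and Appendix A contains the proofs.

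**Notations.** The direction $\theta$ is uniform on $\mathbb S^{d-1}$, and $\theta\sharp\mu$ is the image of $\mu$ under $x\mapsto\theta^\top x$. Constants $c,C$ and those hidden in $\lesssim$ depend only on $p$ unless stated otherwise. The symbols $\widetilde O,\widetilde\Omega$ hide powers of $\log n$. We assume $n\ge1000$.

## 2 Preliminaries

**Sliced Wasserstein distance.** For $\mu,\nu\in\mathcal P_p(\mathbb R^d)$,
$$SW_p^p(\mu,\nu)=\mathbb E_\theta\int_0^1\big|F^{-1}_{\theta\sharp\mu}(u)-F^{-1}_{\theta\sharp\nu}(u)\big|^p\,du .$$

**Statistical accuracy.** Let $\mu_n,\nu_n$ be the empirical measures of two independent i.i.d. samples. Put
$$r_n(\mu)=\big(\mathbb E\,SW_p^p(\mu_n,\mu)\big)^{1/p},\qquad \varepsilon_n=r_n(\mu)+r_n(\nu)+\frac{SW_p(\mu,\nu)}{\sqrt n}.$$
The first two terms of $\varepsilon_n$ form the usual triangle-inequality bound on the error of $SW_p(\mu_n,\nu_n)$. The last is a relative error of $n^{-1/2}$. Our algorithms do not know $\varepsilon_n$.

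**Streaming model.** An algorithm knows $n$ and reads $(x_1,y_1),\dots,(x_n,y_n)$ once. The stream is in *random order* if each sequence is a uniformly random arrangement of a fixed multiset. An i.i.d. stream is in random order conditionally on its two multisets.

We state upper bounds in words, each holding one number. In the *bit model*, only $S\ge1$ bits persist between arrivals. Updates there are arbitrary, and may depend on the time and on a free read-only random string. Corollary 2 places both bounds in the bit model.

**Quantile sketch.** The deterministic sketch of Greenwald and Khanna (2001), with accuracy $\alpha$, summarizes $m$ items in $O(\alpha^{-1}\log(m+2))$ words. For any requested rank, it returns an item whose rank is within $\alpha m$ of it.

**Priority sampling.** Given $a_j>0$ and $K\ge2$, assign priorities $a_j/U_j$, with $U_j$ independent and uniform on $(0,1)$. Keep the $K$ largest. Let $s$ be the next priority, or zero if there is none. Put $f_j=\max\{1,s/a_j\}$ for kept items and $f_j=0$ for the others. Then
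$$\mathbb Ef_j=1,\qquad \mathbb Ef_jf_{j'}=1\ \ (j\ne j'),\qquad \operatorname{Var}f_j\le\frac{\sum_{j'\ne j}a_{j'}}{(K-1)a_j}. \tag{1}$$
The two identities are due to Duffield et al. (2007). For the inequality we follow Daliri et al. (2024). Let $s_j$ be the $K$-th largest priority among the other items. Then $\operatorname{Var}f_j=\mathbb E(s_j/a_j-1)_+$. Unbiasedness of a sample of size $K-1$ from those items gives $(K-1)\mathbb Es_j\le\sum_{j'\ne j}a_{j'}$.

## 3 Streaming Sliced Wasserstein at Statistical Accuracy

### 3.1 Resolution of a Sample

Fix the two multisets. For $0<t\le n$, let $X_\theta(t)$ and $Y_\theta(t)$ be their $\lceil t\rceil$-th smallest projections, and put $Z_\theta=X_\theta+Y_\theta$. A *probe* is a pair $(\theta,u)$, with $u$ independent of $\theta$ and uniform on $(0,1/2)$. Norms are taken over a random probe. Define
$$D(\theta,u)=X_\theta(un)-Y_\theta(un),\qquad \delta=\|D\|_p .$$
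The symmetry $\theta\mapsto-\theta$ gives $\delta=SW_p(\mu_n,\nu_n)$.

Sampling moves the $t$-th order statistic by about $\sqrt t$ ranks. The next definition measures the distance covered by such moves.

**Definition 1.** For integers $1\le k\le0.9\sqrt n$, let $\gamma_k=Z_\theta((k+1)^2)-Z_\theta(k^2)$. The *resolution* is
$$\rho=\|\rho_\theta\|_p,\qquad\text{where}\quad \rho_\theta^p=\frac1n\sum_kk\gamma_k^p .$$
For $\lambda>0$ and $t=un$, put
$$\omega_\lambda(\theta,u)=Z_\theta(\lfloor t+\lambda\sqrt t\rfloor)-Z_\theta(\lceil t-\lambda\sqrt t\rceil)$$
if $1\le\lambda\sqrt t\le t/2$, and $\omega_\lambda=0$ otherwise.

**Proposition 1.** *Let $p\ge1$.*

(a) *For i.i.d. samples, $(\mathbb E\rho^p)^{1/p}\lesssim r_n(\mu)+r_n(\nu)$.*

(b) *$\|\omega_\lambda\|_p\lesssim(\lambda+\lambda^{1/p})\rho$.*

(c) *Let $1/q=(1/p-1/2)_+$. There is a seminorm $\Phi$ on $\mathbb R^d$ with $\|D(\theta,\cdot)\|_q\le\Phi(\theta)$ and*
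$$\|\Phi\|_r\lesssim\sqrt r\,\big(\sqrt{n\log n}\,\rho+\delta\big)\qquad\text{for all }r\ge1.$$

(d) *If $p>2$ and $1\le t\le3n/4$, then $\|Z_\theta(t)-Z_\theta(1)\|_p\lesssim n^{1/p}t^{1/2-1/p}\rho$.*

Appendix A.1 contains the proof.

### 3.2 Streaming Estimation of One Probe

Fix $\Lambda\ge3$ and $0<\tau\le1/6$, and let $H=\max\{0,\lfloor\log_2(\tau n)\rfloor\}$. Ties between projections are broken by independent random tags attached to the samples.

A probe passes through levels $\ell=0,\dots,H$. At level $\ell$ it reads a new block of $2^\ell$ consecutive pairs. All its blocks lie among the first $n_0=3\cdot2^H-2$ pairs. Put
$$z_\ell=u2^\ell,\qquad h_\ell=\sqrt{\Lambda z_\ell}.$$
The probe is *active* at level $\ell$ if $z_\ell\ge10^4\Lambda$. It is *extreme* if it is inactive even at level $H$.

**Windows.** At each active level, and for each stream, the probe finds two items whose ranks in the block are within $h_\ell$ of $z_\ell-30h_\ell$ and $z_\ell+30h_\ell$. The interval between their projections is its *window*.

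At its first active level, it stores the $\lceil2z_\ell\rceil=O(\Lambda)$ smallest items of the block and selects the endpoints from them. At later levels, it counts the items below the previous window and feeds those inside to a sketch of accuracy $\tau/300$. The sketch supplies the new endpoints.

Let $[L_\ell,L_\ell+g_\ell]$ be the range of $|s-s'|^p$ as $s,s'$ vary over the two windows. At inactive levels put $L_\ell=0$.

**Final value.** On the last $n'=n-n_0$ pairs, the same count-and-sketch step selects from each stream an item of rank approximately $un'$. Let $V$ be the $p$-th power of the distance between the two selected projections.

An extreme probe instead keeps the $\lceil un\rceil=O(\Lambda/\tau)$ smallest projections of each entire stream. It obtains $V=|D|^p$ exactly. In both cases set $L_{-1}=0$ and $L_{H+1}=V$.

For an interval $B$ of times, let $\#_B(s)$ count the items arriving in $B$ whose rank in the whole sample is at most $s$. Call $\theta$ *regular* if, for both streams, all $B$ and all $0<s\le n$,
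$$\big|\#_B(s)-s|B|/n\big|\le\sqrt{2\Lambda s|B|/n}+\Lambda. \tag{2}$$

**Proposition 2.** *In random order, each direction is regular with probability at least $1-4n^3e^{-\Lambda}$. Put*
$$\lambda_\ell=34\sqrt{\Lambda n/2^\ell},\qquad \lambda_*=10\sqrt{\tau\Lambda}.$$
*For a regular direction, every step above succeeds, $L_0\le\dots\le L_H\le V$, and $\big|V^{1/p}-|D|\big|\le\omega_{\lambda_*}$. At each active level, the two windows have total length at most $\omega_{\lambda_\ell}$, and*
$$V-L_\ell\le g_\ell\le p\,\omega_{\lambda_\ell}(|D|+\omega_{\lambda_\ell})^{p-1}.$$

We prove this in Appendix A.2.

### 3.3 Compacting Probes

Averaging $V$ to statistical accuracy takes about $n$ probes. We create them gradually and let few of them finish.

Assign $N$ independent probes evenly to the leaves of a binary tree of height $H$. Node $i=0,\dots,2^{H-\ell}-1$ of level $\ell$ reads the $2^\ell$ pairs following time $2^{\ell+1}-2+i2^\ell$. Thus a node starts exactly when its right child finishes. At any time, each level has $O(1)$ nodes that are running or waiting.

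Every probe starts with weight $w=1$. A node of level $\ell\ge1$ receives its children's probes. It *thins* those that were active at level $\ell-1$, by priority sampling $K$ of them with $a_j=w_jg_{j,\ell-1}$ and replacing $w_j$ by $w_jf_j$. We call $g_{j,\ell-1}$ the *score*. Probes with score zero are dropped. Probes that were inactive pass through unchanged.

**Definition 2.** Let $w_{j,\ell}$ be the weight of probe $j$ while level $\ell$ runs, with weight zero once it is dropped. Let $w_{j,H+1}=w_{j,H}$. The *Probe-SW* estimate is
$$\widehat{SW}_p=T^{1/p},\qquad T=\frac1N\sum_{j=1}^N\sum_{\ell=0}^{H+1}w_{j,\ell}\,(L_{j,\ell}-L_{j,\ell-1}).$$

The sum is accumulated as the stream passes. The extreme probes and their labels are drawn before the stream starts. The others are drawn at their leaves, conditionally on not being extreme. Given a small $\xi>0$, we take
$$\Lambda=C\log(n/\xi),\qquad \tau=\xi^4/\Lambda,\qquad K=\lceil\Lambda^2/(\tau\xi^2)\rceil,\qquad N=K2^H. \tag{3}$$
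The algorithm returns zero if a requested rank lies outside its window, or if a node would hold more than $CK\Lambda$ probes.

Let $\mathcal E$ be the event that all $N$ directions are regular and that no node has more than $CK\Lambda/4$ inactive probes. It depends only on the order and the probes. Give each dropped probe the value $V_j$ it would have reached had it continued, and put $\bar V=N^{-1}\sum_jV_j$.

A *group* is a class of probes, determined by $u$, that is thinned together in each node of one level. So far there is one group per level.

**Proposition 3.** *For each group, thinned before level $\ell$, suppose that on $\mathcal E$ its members have scores $g$ and residuals $e=V-L_{\ell-1}$ satisfying*
$$0\le e\le g,\qquad e\le\bar e(\theta,u),\qquad g\le\bar g(\theta,u),$$
*where $\bar e,\bar g\ge0$ do not depend on the order. Then*
$$\mathbb E\big[1_{\mathcal E}(T-\bar V)^2\big]\le\frac1{K-1}\sum_{\rm groups}2^{\ell-H}\,\mathbb E\bar e\ \mathbb E\bar g .$$

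The proof appears in Appendix A.3. Only first moments enter this bound, which lets us handle heavy tails. Also, because we accumulate *lower* bounds, a residual never exceeds $V$. It therefore stays small when $\mu$ is close to $\nu$, even while the windows are wide.

**Theorem 1.** *Let $1\le p\le2$ and $0<\eta<1$. With parameters (3) and $\xi=c\eta^8$, Probe-SW uses*
$$O\big(\eta^{-C}(d+\log^2n)\log^5n\big)\ \text{words}$$
*and time $nd\,(\log n/\eta)^{O(1)}$. For all $\mu,\nu\in\mathcal P_p(\mathbb R^d)$, on i.i.d. streams,*
$$\mathbb P\Big(\big|\widehat{SW}_p-SW_p(\mu_n,\nu_n)\big|>\eta\,\varepsilon_n\Big)\le\eta .$$
*For arbitrary data in random order, the same holds with $\rho+\delta/\sqrt n$ in place of $\varepsilon_n$.*

Appendix A.4 contains the proof. Taking $\eta=1/\log n$ gives the following consequence.

**Corollary 1.** *Let $1\le p\le2$ and $r_n(\mu)+r_n(\nu)=O(n^{-1/2})$. With $d\,\mathrm{polylog}(n)$ words,*
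$$\sqrt n\,\big(\widehat{SW}_p-SW_p(\mu_n,\nu_n)\big)\to0\quad\text{in probability}.$$
*Hence any limit law of $\sqrt n\,(SW_p(\mu_n,\nu_n)-SW_p(\mu,\nu))$ also holds for Probe-SW, whether or not $\mu=\nu$.*

For the loss studied by Nguyen (2025), no restriction on $p$ is needed.

**Theorem 2.** *Let $p\ge1$ and $0<\eta<1$, and let $\mu,\nu$ be supported in a common set of diameter $R$. With the parameters and resources of Theorem 1,*
$$\mathbb E\big|\min\{T,R^p\}-SW_p^p(\mu,\nu)\big|\le(p+\eta)\frac{R^p}{\sqrt n}.$$

We prove this in Appendix A.5.

### 3.4 Orders Above Two

Near $\mu=\nu$, Theorem 2 determines the distance only to accuracy $n^{-1/(2p)}$. For $p>2$, reaching $\varepsilon_n$ takes more memory. We replace the lowest levels of the tree by a stored sample.

**Theorem 3.** *Let $p>2$, and let $n$ be sufficiently large in terms of $p$. There is a polynomial-time one-pass algorithm, with a read-only random string and $\widetilde O(d\,n^{1-2/p})$ words, such that for all $\mu,\nu\in\mathcal P_p(\mathbb R^d)$,*
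$$\mathbb P\Big(\big|\widehat{SW}_p-SW_p(\mu,\nu)\big|\le C\sqrt{\log n}\ \varepsilon_n\Big)\ge0.9 .$$

The construction and proof are in Appendix A.6.

For the converse we hide a weak oscillation that is visible from few directions. We need a memory bound for detecting it. Related bounds are known for correlations (Dagan and Shamir, 2018) and noisy parities (Garg et al., 2021; arXiv:2612.49123). Appendix A.7 proves the form we use.

**Proposition 4.** *Let $\chi_1,\dots,\chi_M$ be orthonormal and centered under $P_0$, with $|\chi_k|\le2$. Let $dP_k=(1+a\chi_k)\,dP_0$, where $0<a\le1/2$. Suppose a one-pass algorithm with $S$ bits and $n\le M$ samples distinguishes $P_0$ from every $P_k$ with probability at least $2/3$. Then $S\ge c/(a^2\log^6M)$ for an absolute constant $c>0$.*

**Theorem 4.** *Let $p>2$, $d\ge2$ and $A\ge1$. Suppose a one-pass algorithm with $S$ bits estimates $SW_p(\mu,\nu)$ within $A(\varepsilon_n+n^{-1/2})$, with probability at least $2/3$, for all $\mu,\nu$ on $[0,1]^d$. Then*
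$$S\ge c_{p,d}\,\frac{n^{1-2/p-2/d}}{A^2\log^6n}.$$

**Corollary 2.** *Call $\alpha\ge0$ achievable if, for every fixed $d$, some one-pass algorithm with $O(n^\alpha)$ bits estimates $SW_p(\mu,\nu)$ within $\mathrm{polylog}(n)\,\varepsilon_n+1/n$, with probability at least $2/3$, for all $\mu,\nu$ on $[0,1]^d$. For every $p\ge1$, the infimum of the achievable exponents is*
$$\max\{0,\,1-2/p\}.$$

Appendices A.8 and A.9 prove these two statements.

## 4 Conclusion

On interleaved sample streams, $SW_1$ and $SW_2$ can be estimated at statistical accuracy with polylogarithmic memory and nearly linear time. For $p>2$, the dimension-free memory exponent is $1-2/p$.

Our algorithms need random order and interleaving. Stream-SW needs neither, and it also produces reusable summaries of each distribution. Our constants are large, and we make no claim about practical performance. For $p>2$ in a fixed dimension, a factor $n^{2/d}$, apart from logarithms, separates the stated upper and lower bounds.

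## A Proofs

### A.1 Proof of Proposition 1

**Part (a).** Fix $\theta$. It suffices to treat the $x$-sample. Write $X_\theta(i)=Q(U_{(i)})$, where $Q$ is the quantile function of $\theta\sharp\mu$ and the $U_{(i)}$ are uniform order statistics. Let $m_i$ minimize $\mathbb E|X_\theta(i)-m|^p$, with minimum $v_i$. Integrating over $u\in((i-1)/n,i/n]$ gives
$$\frac1n\sum_iv_i\le\mathbb E\,W_p^p(\theta\sharp\mu_n,\theta\sharp\mu).$$

For $0\le j<k\le0.9\sqrt n$, put $a=k^2-j$ and $b=(k+1)^2+j$. Then $b-a\le4k$, $a\ge k^2/2$ and $b\le0.9n$. The beta densities $f_a,f_b$ of $U_{(a)},U_{(b)}$ satisfy
$$\int\sqrt{f_af_b}=\exp\Big(\varphi\big(\tfrac{a+b}2\big)-\tfrac{\varphi(a)+\varphi(b)}2\Big),\qquad \varphi(s)=\log\Gamma(s)+\log\Gamma(n+1-s).$$
On $[a,b]$ we have $\varphi''\le2/a+2/(n+1-b)\lesssim k^{-2}$. Hence
$$\int\min\{f_a,f_b\}\ge\tfrac12\Big(\int\sqrt{f_af_b}\Big)^2\ge c.$$
Integrating $|m_a-m_b|^p\le2^{p-1}(|Q-m_a|^p+|Q-m_b|^p)$ against $\min\{f_a,f_b\}$ gives $|m_a-m_b|^p\lesssim v_a+v_b$. Therefore
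$$\mathbb E\big(X_\theta((k+1)^2)-X_\theta(k^2)\big)^p\le\mathbb E\big(X_\theta(b)-X_\theta(a)\big)^p\lesssim v_a+v_b .$$
Sum over $j$ and $k$. Each index occurs at most once as $a$ and once as $b$. Averaging over $\theta$ proves (a).

**Part (b).** Assign the gap $Z_\theta(j+1)-Z_\theta(j)$ to cell $k=\lfloor\sqrt j\rfloor$, so that the gaps in cell $k$ sum to $\gamma_k$. A gap counted in $\omega_\lambda$ has $|j-t|\le\lambda\sqrt t\le t/2$. Thus $j\le3n/4$ and $|\sqrt j-\sqrt t|\le\lambda$, so at most $2\lambda+2$ cells contribute. If cell $k$ contributes $\gamma_k(t)\le\gamma_k$, then
$$\omega_\lambda^p\le(2\lambda+2)^{p-1}\sum_k\gamma_k^{p-1}\gamma_k(t).$$
A counted gap also has $t\le2j$, and hence $|j-t|\le3\lambda k$. It follows that $\int\gamma_k(t)\,dt\le6\lambda k\gamma_k$. Consequently $\mathbb E_u\omega_\lambda^p\le12\lambda(2\lambda+2)^{p-1}\rho_\theta^p$.

**Part (d).** Hölder's inequality gives
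$$Z_\theta(t)-Z_\theta(1)\le\sum_{k\le\sqrt t}\gamma_k\le n^{1/p}\rho_\theta\Big(\sum_{k\le\sqrt t}k^{-1/(p-1)}\Big)^{1-1/p}\lesssim n^{1/p}t^{1/2-1/p}\rho_\theta .$$

**Part (c).** With $\bar x,\bar y$ the sample means, take
$$\Phi(\theta)=2\|\theta^\top(x-\bar x)\|_{L^q(\mu_n)}+2\|\theta^\top(y-\bar y)\|_{L^q(\nu_n)}+|\theta^\top(\bar x-\bar y)|.$$
This dominates $\|D(\theta,\cdot)\|_q$, and its last term has mean at most $\delta$.

Let $m_\theta$ be the midpoint median of the projected $x$-sample. For $i\le\lceil n/2\rceil$,
$$0\le m_\theta-X_\theta(i)\le\sum_k\gamma_k1\{i<(k+1)^2\}.$$
By the inequalities of Minkowski and Hölder, the $L^q$ norm of this lower half is at most
$$Cn^{-1/q}\sum_kk^{2/q}\gamma_k\le Cn^{1/p-1/q}\rho_\theta\,\big\|(k^{2/q-1/p})_{k\le\sqrt n}\big\|_{\ell^{p'}}\lesssim\sqrt{n\log n}\,\rho_\theta .$$
Here $p'$ is conjugate to $p$. The sequence equals $k^{-1/p'}$ when $p\le2$, and $k^{-1/p}$ when $p>2$.

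The upper half is the lower half for $-\theta$. Centering at the mean costs a factor of two, and the $y$-sample is treated identically. Thus $\mathbb E\Phi\lesssim\sqrt{n\log n}\,\rho+\delta$.

Finally, every seminorm of a standard Gaussian vector $G$ satisfies $\|\Phi(G)\|_r\le C\sqrt r\,\mathbb E\Phi(G)$ (Ledoux and Talagrand, 1991, Chapter 3). Writing $G=|G|\theta$ with independent factors gives the same inequality for $\theta$. ∎

### A.2 Proof of Proposition 2

For integer $s$, the count $\#_B(s)$ is hypergeometric. Bernstein's inequality remains valid without replacement (Hoeffding, 1963). It bounds the deviation by $\sqrt{2\Lambda s|B|/n}+2\Lambda/3$, except with probability $2e^{-\Lambda}$. A union bound and rounding give (2).

Assume that $\theta$ is regular and that the probe is not extreme. Put $t=un$.

**Active levels.** Write $z=z_\ell$ and $h=h_\ell$, so that $100\Lambda\le h\le z/100$. For $s\le2t$, the deviation in (2) is at most $3h$. Since $z+31h<2z-3h$, an item of block rank at most $z+31h$ has global rank at most $2t$.

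Endpoints with the required block ranks therefore have global ranks $i_-,i_+$ satisfying
$$26h\le\pm\big(i_\pm2^\ell/n-z\big)\le34h. \tag{4}$$
So the window contains rank $\lceil t\rceil$ and lies within ranks $t\pm\lambda_\ell\sqrt t$. Moreover $1\le\lambda_\ell\sqrt t\le0.34t$.

Such endpoints are found directly at the first active level. At a later level, the previous endpoints satisfy (4) with bounds $26\sqrt2\,h$ and $34\sqrt2\,h$. By (2), the numbers of block items below them lie in $[z-52h,z-33h]$ and $[z+33h,z+52h]$. Both requested ranks are thus inside the previous window, which receives at most $104h$ items. The sketch error and rounding together are at most $h$. This completes the induction, and shows that the windows are nested.

**Final value.** Apply (2) to the first $n_0\le n/2$ times and take complements. For $s\le2t$, the number of remaining items of global rank at most $s$ is within $4h_H$ of $sn'/n$.

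By (4), the requested rank lies inside the last window. That window receives at most $137h_H/\tau$ items, so the sketch error and rounding total at most $h_H$. The selected item has global rank within $10h_H\le\lambda_*\sqrt t$ of $t$. Since $t\ge10^4\Lambda/\tau$, we also have $1\le\lambda_*\sqrt t\le t/2$.

The stated inequalities now follow from nesting and the mean value theorem. ∎

### A.3 Proof of Proposition 3

Condition on an order and on probes for which $\mathcal E$ holds. All scores and residuals are then fixed. Summation by parts gives
$$T-\bar V=\frac1N\sum_{\ell=1}^H\sum_j(w_{j,\ell}-w_{j,\ell-1})(V_j-L_{j,\ell-1}).$$
Reveal the thinnings one at a time. A probe with score zero has residual zero. Hence, by (1), each thinning contributes a martingale difference $\sum_jw_j(f_j-1)e_j$. Since $e_j\le g_j$, its conditional variance is
$$\sum_jw_j^2e_j^2\operatorname{Var}f_j\le\frac1{K-1}\sum_{j\ne j'}w_jw_{j'}e_jg_{j'} .$$
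Induction using (1) gives $\mathbb Ew_jw_{j'}\le1$ for $j\ne j'$.

Replace $e_j,g_{j'}$ by $\bar e,\bar g$, remove the conditioning, and drop $1_{\mathcal E}$. Distinct probes are independent, so each pair contributes at most $\mathbb E\bar e\,\mathbb E\bar g/(K-1)$. Level $\ell$ has $2^{H-\ell}$ nodes, each with $N2^{\ell-H}$ probes beneath it. Summing and dividing by $N^2$ proves the claim. ∎

### A.4 Proof of Theorem 1

**Resources.** A node of level $\ell$ has $K2^\ell$ probes beneath it. Each is inactive with probability $O(\Lambda2^{-\ell})$. Chernoff's bound and Proposition 2 give $\mathbb P(\mathcal E^c)\le\xi/n$. On $\mathcal E$, a node holds at most $K$ thinned probes and its children's inactive probes, so the memory cap is respected.

At most $O(K\Lambda^2)$ probes are held at once. Each needs $O(d+\Lambda/\tau)$ words and $d\,(\Lambda/\tau)^{O(1)}$ time per arrival. This gives the stated resources.

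**Bounds valid for every $p$.** Fix the multisets. Let $\sigma\ge\rho$ satisfy $\|\omega_{\lambda_*}\|_p\lesssim\sigma$, and put $\Delta=\delta+\sigma$. Proposition 2 and Hölder's inequality give
$$\mathbb E\Big[1_{\mathcal E}\Big|\bar V-\frac1N\sum_j|D_j|^p\Big|\Big]\lesssim\|\omega_{\lambda_*}\|_p\,\Delta^{p-1}. \tag{5}$$

For the group thinned before level $\ell$, write $\omega=\omega_{\lambda_{\ell-1}}$ and $s_\ell=\rho\sqrt{\Lambda n/2^\ell}$. Proposition 1(b) gives $\|\omega\|_p\lesssim s_\ell$. Since $e\le V$, we may take
$$\bar g=p\,\omega(|D|+\omega)^{p-1},\qquad \bar e=\min\{\bar g,(|D|+\omega_{\lambda_*})^p\}.$$
If $s_\ell\le\Delta$, both means are $O(s_\ell\Delta^{p-1})$. If $s_\ell>\Delta$, then $\mathbb E\bar g\lesssim s_\ell^p$ and $\mathbb E\bar e\lesssim\Delta^p$. In both cases,
$$\mathbb E\bar e\ \mathbb E\bar g\lesssim s_\ell^2\,\Delta^{2p-2}\max\{1,s_\ell/\Delta\}^{p-2}. \tag{6}$$
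For $p\le2$ the last factor is at most one. This is the source of the threshold at two.

We also use the implication
$$|T-\delta^p|\le\kappa\sigma\Delta^{p-1}\quad\Longrightarrow\quad|T^{1/p}-\delta|\lesssim(\kappa+\kappa^{1/p})\sigma. \tag{7}$$
When $\delta\ge\sigma$, it follows from $|T^{1/p}-\delta|\le|T-\delta^p|/\delta^{p-1}$. Otherwise it follows from $|T^{1/p}-\delta|^p\le|T-\delta^p|$.

**The case $p\le2$.** Take $\sigma=\rho+\delta/\sqrt n$. If $\sigma=0$, all points coincide and $T=0$, so assume $\sigma>0$.

Since $\lambda_*=10\xi^2$, Proposition 1(b) gives $\|\omega_{\lambda_*}\|_p\lesssim\xi\rho$. The right side of (5) is therefore $O(\xi\sigma\Delta^{p-1})$. Proposition 3, (6) and $2^H\ge\tau n/2$ give
$$\mathbb E\big[1_{\mathcal E}(T-\bar V)^2\big]\lesssim\frac{H\Lambda}{\tau K}\sigma^2\Delta^{2p-2}\lesssim\xi^2\sigma^2\Delta^{2p-2}.$$

It remains to bound the variance of $N^{-1}\sum_j|D_j|^p$, whose mean is $\delta^p$. Let $\Psi(\theta)=\|D(\theta,\cdot)\|_p\le\Phi(\theta)$. Since $2/q+(2p-2)/p=1$, Hölder's inequality in $u$ and then in $\theta$ yields
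$$\mathbb E|D|^{2p}\le\mathbb E\big[\Phi^2\Psi^{2p-2}\big]\le\|\Phi\|_{2\Lambda}^2\,\|\Psi\|_{p\Lambda/(\Lambda-1)}^{2p-2}.$$
The last step uses $2p-2\le p$. By Proposition 1(c), $\|\Phi\|_{2\Lambda}^2\lesssim\Lambda^2n\sigma^2$. By interpolation,
$$\|\Psi\|_{p\Lambda/(\Lambda-1)}\le\delta^{1-2/\Lambda}\|\Phi\|_{2p}^{2/\Lambda}\lesssim(n\Lambda)^{1/\Lambda}\Delta\lesssim\Delta .$$
As $N\ge\Lambda^2n/(2\xi^2)$, the variance is $O(\xi^2\sigma^2\Delta^{2p-2})$.

Combining the three errors gives $\mathbb E[1_{\mathcal E}|T-\delta^p|]\lesssim\xi\sigma\Delta^{p-1}$. Markov's inequality and (7) imply
$$|T^{1/p}-\delta|\lesssim\xi^{1/4}\sigma\quad\text{with probability }1-O(\sqrt\xi).$$
This proves the random-order statement.

For i.i.d. samples, Proposition 1(a) and the triangle inequality give $\mathbb E\sigma\lesssim\varepsilon_n$. Hence $\sigma\le\xi^{-1/8}\varepsilon_n$ with probability $1-O(\xi^{1/8})$. The choice $\xi=c\eta^8$ finishes the proof. ∎

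### A.5 Proof of Theorem 2

With exponent one in Definition 1, we have $\rho_\theta\le2R/\sqrt n$. Proposition 1(b) then gives $\mathbb E\omega_\lambda\lesssim\lambda R/\sqrt n$.

All projected distances are at most $R$. In Proposition 3 we may thus take $\bar e=\bar g=pR^{p-1}\omega_{\lambda_{\ell-1}}$. The mean squared thinning error on $\mathcal E$ is at most
$$C\frac{H\Lambda}{\tau K}\frac{R^{2p}}n\lesssim\frac{\xi^2R^{2p}}n .$$
The final values contribute an expected error of at most $pR^{p-1}\mathbb E\omega_{\lambda_*}$. Drawing the probes contributes at most $R^p/\sqrt N$. After clipping, $\mathcal E^c$ contributes at most $\xi R^p/n$. Altogether,
$$\mathbb E\big|\min\{T,R^p\}-\delta^p\big|\lesssim\xi R^p/\sqrt n .$$

As in Nguyen (2025),
$$|\delta^p-SW_p^p(\mu,\nu)|\le pR^{p-1}\big(SW_1(\mu_n,\mu)+SW_1(\nu_n,\nu)\big).$$
Each of the two distances has mean at most $R/(2\sqrt n)$, by integrating the standard deviation of the empirical distribution function. ∎

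### A.6 Proof of Theorem 3

Take $\Lambda=C\log n$, $\tau=1/6$ and $N=2^H\lceil n^p\rceil$. Let $K=2^{\ell_0}$ be the least power of two above $\Lambda^2n^{1-2/p}$. For large $n$ we have $\ell_0<H$. Put
$$u_0=10^4\Lambda2^{-H},\qquad u_1=10^4\Lambda/K,\qquad \sigma=\sqrt\Lambda\,(\rho+\delta/\sqrt n),\qquad\Delta=\delta+\sigma .$$
Proposition 1(b) gives $\|\omega_{\lambda_*}\|_p\lesssim\sigma$.

Probes and their uniform variables are read from the random string whenever needed. Inactive probes thus take no memory, and $\mathcal E$ now requires only regularity. We make three changes to Probe-SW.

**Removing extreme probes.** Replace $u<u_0$ by $u+u_0$. The density of $u$ at most doubles, so the earlier norm bounds persist. By Proposition 1(d), the target $\|D\|_p$ changes by at most
$$(2u_0)^{1/p}\|Z_\theta(2u_0n)-Z_\theta(1)\|_p\lesssim\sqrt{u_0n}\,\rho\lesssim\sigma .$$
Its $p$-th power changes by $O(\sigma\Delta^{p-1})$.

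**Storing a sample.** Keep the first $K$ pairs in a buffer. Probes with $u\ge u_1$ obtain their level-$\ell_0$ windows from it, and lower levels are skipped. A node of level $\ell_0+1$ processes these probes one at a time. It adds each $L_{j,\ell_0}$ to the total and maintains the $K+1$ largest priorities.

**Admitting tail probes.** Probes first active at a level $\ell>\ell_0$ form a second group. Each node thins this group to $K$ members before it starts, using the following score.

Let $A^x,A^y$ be the $\lceil3\cdot10^4\Lambda\rceil$-th smallest projections in the two buffered samples. Let $B$ be the block of the node's right child. Set
$$g=\Big(|A^x-A^y|+\max_{t\in B}\max\{A^x-\theta^\top x_t,\ A^y-\theta^\top y_t,\ 0\}\Big)^p .$$
This score is a maximum over arrivals. At each arrival in $B$, we scan the group and compute the priority that this arrival gives each probe. We retain the $K+1$ distinct probes with the largest priorities seen so far. A probe in the final list is present from its maximizing arrival onward, so the procedure is exact.

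By (2), the global ranks of $A^x,A^y$ lie in $[2u_1n,4u_1n]$. Also by (2), $B$ contains an item of global rank at most $un/2$ from each stream. The final items have ranks in $[un/2,3un/2]$, and $u<u_1$. Each final item therefore lies between the block minimum and the corresponding value $A^x$ or $A^y$. Hence
$$V\le g\le(|D|+2\omega')^p,\qquad \omega'=Z_\theta(4u_1n)-Z_\theta(1).$$

The buffer and the $O(K\log n)$ retained probes occupy $\widetilde O(dK)$ words. The running time is polynomial.

**Thinning error.** For an ordinary group, $s_\ell/\Delta\le\sqrt{n/K}$. By (6), its term in Proposition 3 is at most
$$CK^{-1}(n/K)^{p/2-1}\sigma^2\Delta^{2p-2}\le C\Lambda^{-p}\sigma^2\Delta^{2p-2}. \tag{8}$$

For a tail group, let $I$ be its indicator. It depends only on $u$, and $\mathbb EI\lesssim\Lambda2^{-\ell}$. Take $\bar e=(|D|+\omega_{\lambda_*})^p$ and $\bar g=I(|D|+2\omega')^p$. Then $\mathbb E\bar e\lesssim\Delta^p$. Parts (d) and (c) of Proposition 1 give
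$$\mathbb E[I\omega'^p]\lesssim2^{-\ell}n\,(n/K)^{p/2-1}\sigma^p,$$
$$\mathbb E[I|D|^p]\lesssim\min\{\Delta^p,\ \Lambda2^{-\ell}(\sqrt n\sigma)^p\}\le\Delta^{p-2}(\Lambda2^{-\ell})^{2/p}n\sigma^2 .$$
Multiply by $2^{\ell-H}\Delta^p/K$ and use $2^H\asymp n$. The first expression is then bounded as in (8), because $\sigma\le\Delta$. The second is at most
$$C\Lambda K^{-1}n^{1-2/p}\sigma^2\Delta^{2p-2}\le C\Lambda^{-1}\sigma^2\Delta^{2p-2}.$$
There are $O(\Lambda)$ groups, so $\mathbb E[1_{\mathcal E}(T-\bar V)^2]\lesssim\sigma^2\Delta^{2p-2}$.

**Remaining errors.** Inequality (5) contributes $O(\sigma\Delta^{p-1})$. Drawing the probes contributes variance at most $\|\Phi\|_{2p}^{2p}/N\lesssim\sigma^{2p}$. Thus $\mathbb E[1_{\mathcal E}|T-\delta^p|]\lesssim\sigma\Delta^{p-1}$.

By Markov's inequality and (7), $|T^{1/p}-\delta|\lesssim\sigma$ with probability at least $0.95$. Finally, $\mathbb E\sigma\lesssim\sqrt\Lambda\,\varepsilon_n$ and $\mathbb E|\delta-SW_p(\mu,\nu)|\le\varepsilon_n$. Two more applications of Markov's inequality prove the theorem. ∎

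### A.7 Proof of Proposition 4

Fix the random string, and let $v_t$ be the state after $t$ samples. We bound the total variation distance between the laws of $v_n$ under $P_0$ and $P_k$, on average over $k$. All expectations are under $P_0$. In this proof, $\Lambda=\log M$ and $\beta=1/(1+\log_2M)$.

We track truncated likelihood ratios, as in branching-program lower bounds (see Pensia et al., 2027). Define
$$c_0(k)=1,\qquad c_t(k)=\min\big\{2,\ \mathbb E[c_{t-1}(k)(1+a\chi_k(x_t))\mid v_t]\big\}.$$
Without the minimum, this recursion computes the likelihood ratio of $v_t$. So $c_t(k)$ is nonnegative and at most that ratio.

Put $\zeta_t(k)=c_{t-1}(k)\chi_k(x_t)$. The vectors $\zeta_t\in[-4,4]^M$ are martingale differences. Writing $\mathbb E_{t-1}$ and $\mathbb P_{t-1}$ for conditioning on the past, we have $\mathbb E_{t-1}\langle w,\zeta_t\rangle^2\le4|w|_2^2$. For an interval $I$ of times, let $Y_I=\sum_{t\in I}\zeta_t$.

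**Step 1: quadratic variation.** Fix $I$. We claim that, with probability at least $1-M^{-10}$, all $w\in\mathbb R^M$ satisfy
$$\sum_{t\in I}\langle w,\zeta_t\rangle^2\lesssim\Lambda\big(|I|\,|w|_2^2+\Lambda^2|w|_1^2\big). \tag{9}$$
We use Maurey's sampling method, as in Rudelson and Vershynin (2008).

For each power of two $s\in[1/M,4]$, let $r=\lceil C\Lambda/s^2\rceil$. Let $\mathcal N_s$ be the set of averages of $r$ signed basis vectors, so $|\mathcal N_s|\le(2M)^r$. For $w'\in\mathcal N_s$, put $J_t=1\{|\langle w',\zeta_t\rangle|>s/2\}$. The process $\exp\sum_t(J_t-2\mathbb E_{t-1}J_t)$ is a supermartingale. Hence, with probability at least $1-M^{-10}$, all $s$ and $w'$ satisfy
$$\sum_{t\in I}J_t\le2\sum_{t\in I}\mathbb E_{t-1}J_t+Cr\Lambda .$$

Fix such a path, a scale $s$, and $w$ with $|w|_1=1$. Draw $w'\in\mathcal N_s$ as an average of independent signed basis vectors with mean $w$. For any fixed $\zeta\in[-4,4]^M$, Hoeffding's inequality bounds the probability of $|\langle w-w',\zeta\rangle|>s/4$ by $M^{-2}$. Since $|I|\le M$, some $w'$ satisfies
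$$\sum_{t\in I}\Big(1\{|\langle w-w',\zeta_t\rangle|>s/4\}+\mathbb P_{t-1}\big(|\langle w-w',\zeta_t\rangle|>s/4\big)\Big)<1 .$$
Here $w,w'$ are held fixed inside the conditional probabilities. For this $w'$, Chebyshev's inequality gives $\sum_t\mathbb E_{t-1}J_t\le64|I||w|_2^2/s^2+1$. Therefore
$$\#\{t\in I:|\langle w,\zeta_t\rangle|>s\}\le\sum_tJ_t\lesssim\big(|I||w|_2^2+\Lambda^2\big)/s^2 .$$
Multiply by $4s^2$ and sum over the $O(\Lambda)$ scales. Terms below the smallest scale add at most $4|I|/M^2$. This proves (9).

**Step 2: what one state can remember.** Let $t_I$ be the last time of $I$, and let $y=a\,\mathbb E[Y_I\mid v_{t_I}]$.

The inequality $e^{z-z^2/2}\le1+z+z^2/2$ shows that $\exp\sum_t(z_t-z_t^2/2-\mathbb E_{t-1}z_t^2/2)$ is a supermartingale for martingale differences $z_t$ (Bercu and Touati, 2008). Let $w$ be a fixed unit vector with at most $m$ nonzero entries, so that $|w|_1^2\le m$. Applying this fact to multiples of $\langle w,\zeta_t\rangle$ gives
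$$\mathbb P\big(\langle w,Y_I\rangle>s\text{ and (9) holds}\big)\le\exp\Big(-\frac{cs^2}{\Lambda^3(|I|+m)}\Big).$$

Call a value of $v_{t_I}$ *typical* if it has probability at least $2^{-S}M^{-4}$ and, conditionally on it, (9) fails with probability at most $M^{-4}$. The other values have total probability at most $2M^{-4}$.

Fix a typical state and a set $\mathcal K$ of coordinates. Take $w$ to be the normalized restriction of $y$ to $\mathcal K$, and integrate the tail bound conditionally on that state. Where (9) fails, use $|\langle w,Y_I\rangle|\le4M^{3/2}$. We obtain
$$\sum_{k\in\mathcal K}y_k^2\le b\,(|I|+|\mathcal K|),\qquad b:=Ca^2S\Lambda^4. \tag{10}$$

Suppose that $b\le\beta^2/100$. For $\mathcal K=\{k:y_k>\beta/2\}$, we have $b|\mathcal K|\le\frac12\sum_{\mathcal K}y_k^2$. So (10) gives $\sum_{\mathcal K}y_k^2\le2b|I|$. Taking all coordinates instead gives $|y|_2^2\le2bM$. Since $|y|_2^2\le16a^2M^3$ always, atypical states add at most $b$ to either expectation. Hence
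$$\mathbb E\sum_k(y_k-\beta/2)_+^2\le3b|I|,\qquad \mathbb E\sum_ky_k^2\le3bM. \tag{11}$$

**Step 3: the loss from truncation.** Fix $k$. Put $U_t=a\,\mathbb E[Y_{[1,t]}(k)\mid v_t]$ and $R_t=1+U_t-c_t(k)$.

For any function $F$ of the first $t-1$ samples, $\mathbb E[F\mid v_t]=\mathbb E[\mathbb E[F\mid v_{t-1}]\mid v_t]$. The recursion for $c_t$ therefore becomes
$$R_0=0,\qquad R_t=\max\{U_t-1,\ \mathbb E[R_{t-1}\mid v_t]\}.$$
By induction, $0\le R_t\le\mathbb E[\max_{s\le t}(U_s-1)_+\mid v_t]$. Since $c_n(k)$ is at most the likelihood ratio, the total variation distance satisfies
$$\mathrm{TV}_k\le\mathbb E(1-c_n(k))_+\le\mathbb E|U_n|+\mathbb E\max_t(U_t-1)_+ . \tag{12}$$

Each prefix $[1,t]$ is a disjoint union of at most $1/\beta$ dyadic intervals. Thus
$$\max_t(U_t-1)_+\le\sum_{I\subseteq[1,n]\text{ dyadic}}\ \max_{t\ge t_I}\big(a\,\mathbb E[Y_I(k)\mid v_t]-\beta\big)_+ .$$
For $t\ge t_I$, the process $\mathbb E[Y_I(k)\mid v_t]$ is a reverse martingale for the decreasing $\sigma$-fields generated by $(v_t,x_{t+1},\dots,x_n)$. Use $(z-\beta)_+\le(z-\beta/2)_+^2/(2\beta)$ and Doob's $L^2$ inequality. The term for $I$ then has mean at most $(2/\beta)\,\mathbb E(y_k-\beta/2)_+^2$.

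The dyadic intervals have total length at most $n/\beta\le M/\beta$. Combining (11) and (12),
$$\frac1M\sum_k\mathrm{TV}_k\le\sqrt{3b}+\frac{6b}{\beta^2}<\frac14 .$$
This holds for every random string. It contradicts success with probability $2/3$ against every $k$. Hence $b>\beta^2/100$, which is the claim. ∎

### A.8 Proof of Theorem 4

Constants in this proof may depend on $d$. Let $\mu_0$ spread half its mass uniformly on $[0,1]^d$, and half uniformly on the $2^{d-1}$ main diagonals.

Let $J=\lceil n^{1/d}\rceil$. For $k\in\{1,\dots,J\}^d$, put $\chi_k(x)=2\cos(2\pi k^\top x)$ off the diagonals, and $\chi_k=0$ on them. These $M=J^d\asymp n$ functions are centered and orthonormal under $\mu_0$. For $a\le1/2$, define $d\mu_k=(1+a\chi_k)\,d\mu_0$. We take $\nu=\mu_0$, and $\mu$ equal to $\mu_0$ or to some $\mu_k$.

**Sampling error.** In each direction, one diagonal projects uniformly onto the whole projection of the cube. That diagonal has mass $2^{-d}$ under all these measures. Every projected quantile function is therefore $2^d\sqrt d$-Lipschitz. The Dvoretzky–Kiefer–Wolfowitz inequality for uniform samples gives $\varepsilon_n\lesssim n^{-1/2}$.

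**Separation.** Suppose $|\theta-k/|k||\le1/(8\pi\sqrt d\,|k|)$. On the cube, $\cos(2\pi|k|\theta^\top x)$ is then within $1/4$ of $\cos(2\pi k^\top x)$. Since $d(\mu_k-\mu_0)=a\cos(2\pi k^\top x)\,dx$,
$$\int\cos(2\pi|k|\theta^\top x)\,d(\mu_k-\mu_0)\ge a/4 .$$
The function $s\mapsto\cos(2\pi|k|s)$ is $2\pi|k|$-Lipschitz. Hence $W_p(\theta\sharp\mu_k,\theta\sharp\mu_0)\ge a/(8\pi|k|)$ on a cap of measure at least $c|k|^{1-d}$. It follows that
$$SW_p(\mu_k,\mu_0)\gtrsim aJ^{-1-(d-1)/p}\gtrsim a\,n^{-1/d-1/p}.$$

Choose $a=C_1A\,n^{1/p+1/d-1/2}$ with $C_1$ large. If $a>1/2$, the claimed bound already follows from $S\ge1$. Otherwise the separation exceeds twice the permitted error, so the algorithm distinguishes $\mu_0$ from every $\mu_k$. The $y$-stream has the same law in all cases, and can be included in the random string. Proposition 4 now gives the bound. ∎

### A.9 Proof of Corollary 2

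The lower bound follows from Theorem 4 by taking $d$ arbitrarily large. For the upper bound, we implement Theorems 1 and 3 in the bit model.

Round each sample to a grid, moving it by at most $n^{-2}$. This changes $SW_p$ and $\varepsilon_n$ by $O(n^{-2})$. Directions and tags are read from the random string, using probe labels and arrival times. Windows, scores and priorities can be recomputed from stored sample points, labels, counters and weights.

After each thinning, round each weight independently and without bias to an adjacent integer. This preserves means and pairwise products in expectation. If an integer weight $w\ge1$ became $wf$, the rounding variance is at most $w(f-1)$. Conditionally on the other priorities, the sampling variance was $w^2(f-1)$. So the bound of Proposition 3 at most doubles.

Weights have mean at most one. By Markov's inequality, all of them are at most $n^{O(1)}$, except with probability $1/n$. The algorithm stops otherwise. Finally, keeping $T$ to a sufficiently small inverse-polynomial precision changes $T^{1/p}$ by at most $n^{-2}$.

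Every stored object thus takes $O_{p,d}(\log n)$ bits. For $p\le2$, the bound $\mathbb E|\delta-SW_p(\mu,\nu)|\le\varepsilon_n$ turns Theorem 1 into a guarantee for the population distance. For $p>2$, Theorem 3 already gives one. Every exponent above $\max\{0,1-2/p\}$ is therefore achievable. ∎
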